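# Shamir Sharing With Binomially Distributed Coefficients: A Sharp Threshold for Typical Coalitions Over Prime Fields of Polynomial Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—A blockchain-based diagnosis system of Liu *et al.* shares each medical record among $n$ parties by a polynomial of degree $t$ with $\mathrm{Bin}(N,p)$ coefficients, and takes $t+1$ as the number of shares needed to recover it. We determine the actual information-theoretic threshold over a prime field $\mathbb F_q$. We assume that $q$ is polynomial in $t$, that $t/n$ is bounded away from 1, and that $p$ and $\log_q\sqrt N$ are bounded away from 0 and 1. The threshold is then $s^*=t\log_q\sqrt N$. For every set of evaluation points and every fixed $\eta>0$, almost all coalitions of size $(1+\eta)s^*$ determine the record. After $O(\log^3q)$ points of small multiplicative order are excluded, almost all coalitions of size $(1-\eta)s^*$ hold statistically uniform shares. If the points are random, $t=\Theta(n)$ and $q\ge n\exp((\ln n)^{2/3})$, then with high probability both statements hold for all coalitions. For $N=n$ and $q=n^{1+o(1)}$, the threshold is asymptotically half the nominal one.**

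***Index Terms*—Equidistribution, lattices, Mahler measure, random polynomials, secret sharing.**

## I. Introduction

### A. Motivation

Shamir's scheme [2] hides a record $r$ in the polynomial
$$\Upsilon(x)=r+k_1x+\dots+k_tx^t \tag{1}$$
and gives one value of $\Upsilon$ to each party. With uniform coefficients, any $t$ shares are independent of $r$. The private blockchain of Liu *et al.* [1, Eq. (3)] instead prescribes $k_j\sim B(N_u,p)$, where $N_u$ is the number of parties. We read this as the binomial law and ask how many shares can then be exposed.

The coefficients carry about $t\ln\sqrt N$ nats, enough to make at most $s^*=t\log_q\sqrt N$ shares uniform. Three difficulties arise in showing that $s^*$ is the threshold.

1) *Little randomness in the points:* A polynomial can vanish at a constant fraction of the evaluation points. Hashing arguments based on counting roots therefore lose too much.
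2) *Many shares:* Linearly many values of one polynomial must be controlled jointly.
3) *Algebraic exceptions:* Some very small coalitions do learn about $r$ (Section V).

Our contributions, under Assumption 1 below, are the following.

1) For arbitrary evaluation points, almost all coalitions above $(1+\eta)s^*$ determine the record. Almost all coalitions below $(1-\eta)s^*$ that avoid $O(\log^3q)$ explicit points see nearly uniform shares.
2) For random points in a slightly larger field and $t=\Theta(n)$ (Assumption 2), with high probability no coalition is exceptional.
3) The main tool is an exact dichotomy for lattices of polynomials (Lemma 4). A new point of large order either is a root of an entire dense sublattice, or adds nothing to a certain defect at a slightly larger scale.

Section II reviews earlier work and Section III sets up the model. Section IV proves the results. Section V gives examples, Section VI discusses limitations, and Section VII concludes.

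## II. Related Work

Work on the leakage resilience of Shamir's scheme, from Benhamouda *et al.* [3] to the recent result for every positive rate [4], keeps the coefficients uniform and leaks a little from each share. Bitar *et al.* [5] bias the randomness to obtain sparse shares, with privacy measured against one party. Arzaki *et al.* [6] obtain short shares from a different construction. These works do not locate the threshold of (1).

Konyagin [7] linked small Fourier coefficients to Mahler measure and Dobrowolski's bound. Breuillard and Varjú [8] and He, Pham and Xu [9] extended his method to the joint values of a random polynomial at $s$ points. For a fixed coefficient law, this method needs degree at least of order $(s\log q)^2$. Breuillard and Varjú [10] reach the entropy threshold for one point and a fixed law, for most primes and under the generalized Riemann hypothesis. Bary-Soroker, Koukoulopoulos and Kozma [11] treat moduli of linear degree, for fixed primes and on average over all moduli. Our coefficient law spreads as $q$ grows. In that regime we reach the entropy threshold at linearly many points, unconditionally and for every large prime.

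Related regularity lemmas for Gaussians over rings of integers are due to Lyubashevsky, Peikert and Regev [12], with improvements by Jin *et al.* [13]. Boudgoust *et al.* [14] exhibit weak point sets for the partial Vandermonde problem. In the cyclotomic setting of those works, the points are roots of one cyclotomic polynomial whose degree is the number of coefficients. Our points are arbitrary.

We borrow the canonical filtration of Stuhler and Grayson [15] and the reverse Minkowski theorem [16]. Lemma 3 and the last step of Lemma 4 adapt Konyagin's argument. Lemma 7 is a crude form of a bound of Dubickas and Konyagin [20].

## III. System Model

### A. Secret-Sharing Model

No field is specified in [1]. Over the integers party $i$ would read off $r\bmod i$, so we work in a prime field, as in [2]. The parties form a set $\mathcal A\subseteq\mathbb F_q^*$ of size $n$, and party $\alpha$ receives $\Upsilon(\alpha)$. The record $r\in\mathbb F_q$ is arbitrary, and the $k_j$ are independent $\mathrm{Bin}(N,p)$ variables. Write $\Upsilon=r+xK$, and let $\mu$ be the law of $K\in\mathbb Z^t$.

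Fix $\gamma\in(0,1/2)$ and $\eta\in(0,1)$. Throughout, $q$ is sufficiently large in terms of $\gamma,\eta$. Implied constants and $c>0$ depend only on $\gamma,\eta$.

*Assumption 1 (Parameters):* We have $q^\gamma\le t\le(1-\gamma)n$, and both $p$ and $u:=\log_q\sqrt N$ lie in $[\gamma,1-\gamma]$.

*Assumption 2 (Random points):* We have $t\ge\gamma n$ and $R:=q/n\ge\exp((\ln n)^{2/3})$, and $\mathcal A$ is a uniformly random $n$-subset of $\mathbb F_q^*$.

Assumption 1 is always in force, and Assumption 2 only where stated. Put
$$s^*=ut,\qquad \ell=\lceil\log_2q\rceil,\qquad \theta=\eta\gamma/20,\qquad \zeta=\theta^2/4 .$$
A point $\alpha\in\mathbb F_q^*$ is *regular* if $\varphi(\operatorname{ord}\alpha)>\ell$, where $\varphi$ is Euler's function. Since $\varphi(\nu)\ge\sqrt{\nu/2}$, at most $2\ell^3$ points are irregular. A root modulo $q$ of the cyclotomic polynomial $\Phi_\nu$ has order dividing $\nu$, so it is irregular if $\varphi(\nu)\le\ell$.

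### B. Lattice Model

We identify polynomials with their coefficient vectors and use the Euclidean norm. An *irreducible* polynomial is nonconstant, irreducible in $\mathbb Z[x]$, and has positive leading coefficient. The Mahler measure of $a\prod(x-\omega_i)$ is $\mathsf M=|a|\prod\max(1,|\omega_i|)$. We use four published results.

- **(R1)** [17] A lattice $L$ of rank $k$ has covering radius at most $k/(2\lambda_1(L^*))$, where $\lambda_1(L^*)$ is the length of a shortest nonzero dual vector.
- **(R2)** [16] If all sublattices of a rank-$T$ lattice $L$ have determinant at least 1, then $\sum_{y\in L}e^{-\pi\tau^2\|y\|^2}\le3/2$ for $\tau\ge10(\log_2T+2)$.
- **(R3)** [18] An irreducible $Q$ of degree $d$, other than $x$ and the $\Phi_\nu$, has $\ln\mathsf M(Q)\ge c_0/\ln^3(d+2)$ for an absolute $c_0>0$.
- **(R4)** (Landau; Mahler [19]) A polynomial $P$ of degree $d$ has $\mathsf M(P)\le\|P\|$ and $|\operatorname{disc}P|\le d^d\mathsf M(P)^{2d-2}$.

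For real $v$ let
$$\Delta_v(L)=\log_q\det L-v\operatorname{rk}L,\qquad \Delta_v(0)=0 .$$
For a primitive sublattice $L'$, the quotient $L/L'$ is the projection of $L$ orthogonally to $L'$. Thus $\Delta_v(L)=\Delta_v(L')+\Delta_v(L/L')$. Call $L$ *$v$-fine* if $\Delta_v\le0$ on all its quotients, including $L$ itself.

*Lemma 1:*

(a) A lattice that is the image of a $v$-fine lattice under a linear map of norm at most 1 is $v$-fine. So is a sum of $v$-fine sublattices of a lattice.

(b) Every $L$ has a largest $v$-fine sublattice $L_v$. It is primitive, minimizes $\Delta_v$ among sublattices, and contains every minimizer.

(c) A $v$-fine lattice of rank $k$ is generated by vectors of length at most $kq^v$.

(d) If $\operatorname{rk}L<q$ and $L_v=0$, then for $b\ge1$ and $\tau=10(\ell+2)$,
$$\sum_{y\in L\setminus0}\exp(-b\pi\tau^2q^{-2v}\|y\|^2)\le2^{-b}.$$

*Proof:* (a) Each quotient of the image is a bijective image of a quotient of the source, under a map that does not increase volume.

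For $L=L_1+L_2$, let $L'$ be the saturation of $L_1$ in $L$. Then $\Delta_v(L')\le0$, and $L/L'$ is an image of $L_2$, so $\Delta_v(L)\le0$. Every quotient of $L$ is again such a sum.

(b) Existence follows from (a). A minimizer $L'$ is primitive and $v$-fine, so $L'\subseteq L_v$. Moreover $\Delta_v(L_v)=\Delta_v(L')+\Delta_v(L_v/L')\le\Delta_v(L')$.

(c) A primitive dual vector $y$ defines a rank-one quotient of determinant $1/\|y\|$, so $\lambda_1(L^*)\ge q^{-v}$. A lattice is generated by its vectors of length at most twice the covering radius. Apply (R1).

(d) By (b), (R2) applies to $q^{-v}L$. Raise each nonzero term to the power $b$. ■

For $S\subseteq\mathbb F_q^*$ with $|S|\le T$, define
$$\Lambda(S,T)=\{f\in\mathbb Z[x]:\deg f<T,\ f(\alpha)=0\text{ in }\mathbb F_q\text{ for all }\alpha\in S\}.$$
Its determinant is $q^{|S|}$. Its dual $\Lambda^*(S,T)$ consists of the $y\in q^{-1}\mathbb Z^T$ with
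$$qy_j\equiv\sum_{\alpha\in S}a_\alpha(y)\alpha^j\pmod q,\qquad 0\le j<T, \tag{2}$$
for some $a_\alpha(y)\in\mathbb F_q$. These coefficients are unique by Vandermonde's determinant. Set
$$W(S;T,v)=\Lambda(S,T)_v,\qquad Y(S;T,v)=\Lambda^*(S,T)_{-v}.$$
The *defect* is $\Psi(S;T,v)=-\Delta_{-v}(Y)\ge0$. Let $C(S;T,v)$ be the set of $\alpha\in\mathbb F_q^*\setminus S$ at which all of $W$ vanishes.

The map $L'\mapsto(\Lambda/L')^*$ is a bijection between the primitive sublattices of $\Lambda$ and of $\Lambda^*$, and $\Delta_{-v}((\Lambda/L')^*)=\Delta_v(L')-\Delta_v(\Lambda)$. By Lemma 1(b),
$$\Delta_v(W)=|S|-vT-\Psi,\qquad T-\operatorname{rk}W\le\operatorname{rk}Y. \tag{3}$$

### C. Threshold Problem

A coalition $S\subseteq\mathcal A$ is *blind* if, for every $r$, its shares are within total variation distance $2^{-q^\theta}$ of uniform on $\mathbb F_q^S$. It is *informed* if one function of its shares equals $r$ with probability at least $1-e^{-ct}$, for every $r$. We seek the size at which coalitions pass from blind to informed.

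## IV. Algorithm and Analysis

### A. Algorithm Description

**Algorithm 1.** Among the pairs $(r',K')\in\mathbb F_q\times\mathbb Z^t$ consistent with the shares of $S$, choose one maximizing $\mu(K')$. Output $r'$.

We will see that $Y=0$ gives privacy, while $W=0$ lets Algorithm 1 succeed after a few more shares. We first show that the defect is small, and then deduce that these lattices vanish.

### B. Defect Analysis

A *window* of a vector is a block of consecutive coordinates.

*Lemma 2:* Let $v\ge0$ and $|S|\le T$.

(a) If $|S|\le T'\le T$, all length-$T'$ windows of vectors in $Y(S;T,v)$ lie in $Y(S;T',v)$. Also $\Psi(S;T,v)\le\Psi(S;T',v)$.

(b) For $\delta>0$, we have $\delta\operatorname{rk}Y(S;T,v)\le\Psi(S;T,v-\delta)-\Psi(S;T,v)$.

(c) We have $\Psi(\emptyset;T,v)=0$. If $|S|<T$, adding a point $\alpha$ increases $\Psi$ by an amount in $[0,1]$. The amount is 0 if $a_\alpha$ vanishes on $Y(S\cup\{\alpha\};T,v)$.

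(d) If $v\le1$ and $|S|<vT$, then $|C(S;T,v)|\le(1-v)\operatorname{rk}Y(S;T,v)$.

*Proof:* (a) The first claim follows from (2) and Lemma 1(a). If the first window of $y$ is zero, then all $a_\alpha(y)$ vanish, so $y\in\mathbb Z^T$. The kernel of the first-window map on $Y$ therefore has $\Delta_{-v}\ge0$. Hence the image has $\Delta_{-v}\le\Delta_{-v}(Y)$.

(b) Evaluate $\Delta_{-(v-\delta)}$ on $Y(S;T,v)$.

(c) Sublattices of $\mathbb Z^T$ have determinant at least 1. Also, $\Lambda^*(S,T)$ is the kernel of $a_\alpha$ in $\Lambda^*(S\cup\{\alpha\},T)$, and has index $q$.

(d) Let $k=T-\operatorname{rk}W$, and take $C'\subseteq C$ with $|S|+|C'|\le T$. Then $W$ is primitive in $\Lambda(S\cup C',T)$. The quotient contains the projection of $q\mathbb Z^T$, so its determinant is at most $q^k$. With (3),
$$|S|+|C'|\le k+\log_q\det W\le k+|S|-vk .$$
Thus $|C'|\le(1-v)k<T-|S|$. So $C$ has no subset of size $T-|S|$, and we may take $C'=C$. Finally $k\le\operatorname{rk}Y$. ■

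A polynomial $P=\sum P_ix^i$ acts on sequences by $(Pz)_j=\sum_iP_iz_{i+j}$.

*Lemma 3:* Let $1\le m<q$, $T>2m$ and $k\le m/2$. Let $z\in\mathbb Z^T$ have all $|z_j|\le q^2$, and suppose its windows of length $T-m$ span a space of dimension at most $k$. Then there is a primitive $Q\in\mathbb Z[x]$ with
$$\deg Q\le k,\qquad \ln\mathsf M(Q)\le\frac{5k\ln q}{m},\qquad (Qz)_j=0\quad(0\le j<T-2m).$$

*Proof:* Let $I$ be the lattice of integer polynomials $P$ of degree at most $m$ with $(Pz)_j=0$ for all $j<T-m$. It is the integer kernel of at most $k$ independent integer vectors, each of length at most $q^{5/2}$. So $\operatorname{rk}I\ge m+1-k>m/2$ and $\det I\le q^{5k/2}$.

Let $Q$ be the primitive greatest common divisor of $I$. The rank bound gives $\deg Q\le k$. Take a basis of $I$ with increasing degrees. Each Gram–Schmidt vector has the form $QG$, where $G\in\mathbb R[x]$ has a nonzero integer leading coefficient. By (R4) its length is at least $\mathsf M(Q)$. Hence $\mathsf M(Q)^{m/2}\le\det I$.

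Fix a nonzero $P_1\in I$. By avoiding finitely many proper subspaces, choose $P_2\in I$ with $\gcd(P_1,P_2)=Q$ over $\mathbb Q$. Then $Q=A_1P_1+A_2P_2$ with $A_i\in\mathbb Q[x]$ of degree at most $m$. This gives $(Qz)_j=0$ for $j<T-2m$. ■

Put $D=3\ell^3$ and $\epsilon=10\log_q\ell$, so that $q^\epsilon=\ell^{10}$ and $1/\epsilon\le\ell$.

*Lemma 4 (Dichotomy):* Let $v\ge0$ and $|S|\le T$. If $\alpha$ is regular and lies outside $S\cup C(S;T,v)$, then
$$\Psi(S\cup\{\alpha\};T+D,v+\epsilon)=\Psi(S;T+D,v+\epsilon).$$

*Proof:* Let $W=W(S;T,v)$ and $Y=Y(S\cup\{\alpha\};T+D,v+\epsilon)$. By Lemma 2(c), it suffices to show that $a_\alpha$ vanishes on $Y$. Suppose it does not.

For $0\le j<D$, consider the bilinear form $B_j(f,y)=\langle x^jf,y\rangle$ on $W\times Y$. It has norm at most 1, and (2) gives
$$qB_j(f,y)\equiv f(\alpha)a_\alpha(y)\alpha^j\pmod q. \tag{4}$$

We first bound the rank $\rho$ of $B_j$. Divide $W$ and $Y$ by the left and right kernels of $B_j$. Let $G$ be the nonsingular matrix of $B_j$ in bases of the two quotients. Fineness gives
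$$|\det G|\le q^{v\rho}q^{-(v+\epsilon)\rho}=q^{-\epsilon\rho}.$$
By (4), $G$ is an integer matrix plus $q^{-1}$ times an integer matrix of rank at most one. So $\det G\in q^{-1}\mathbb Z$, and $\rho\le1/\epsilon\le\ell$.

Now divide $W$ and $Y$ by the common left and right kernels of all $D$ forms. The quotients have rank at most $D\ell$. By Lemma 1(c), they have generators of length at most $D\ell q^v$ and $D\ell q^{-v-\epsilon}$, respectively. Since $\alpha\notin C$ and $a_\alpha\ne0$, the form $B_0$ is not integer valued. Choose generators $f,y$ with $B_0(f,y)\notin\mathbb Z$. The integers $z_j=qB_j(f,y)$ satisfy, for some $a\in\mathbb F_q^*$,
$$z_j\equiv a\alpha^j\pmod q,\qquad |z_j|\le q(D\ell)^2\ell^{-10}<\frac q{\ell+1}.$$

By pigeonhole, some nonzero $P$ of degree at most $\ell$, with coefficients in $\{0,\pm1\}$, vanishes at $\alpha$. Each $(Pz)_j$ is divisible by $q$ and smaller than $q$ in absolute value, so $Pz=0$. The windows of $z$ of any given length therefore span at most $\ell$ dimensions.

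Lemma 3 with $m=\ell^3$ gives a primitive $Q$ with $\deg Q\le\ell$, $\ln\mathsf M(Q)\le5/\ell$ and $(Qz)_0=0$. The last equation implies $Q(\alpha)=0$. By (R3), an irreducible factor of $Q$ vanishing at $\alpha$ is cyclotomic. Its degree is at most $\ell$, which contradicts regularity. ■

*Lemma 5:* Let $\gamma/2\le v\le1-\gamma/2$, $q^\gamma/2\le T\le n$ and $s\le(1-\zeta)vT$.

(a) Let $S$ be a uniform $s$-subset of any set of at least $T$ points of $\mathbb F_q^*$. For $\lambda\ge T/\ell^5$,
$$\mathbb P\{\Psi(S;T,v)>\lambda\}\le e^{-\lambda^2/(8T)}.$$

(b) Under Assumption 2, with probability at least $1-e^{-n/2}$, every $S\subseteq\mathcal A$ with $|S|\le s$ has $\Psi(S;T,v)\le2n/\ln R$.

*Proof:* (a) Order the points at random, and let $S_j$ consist of the first $j$. Define
$$\delta=\frac{4\epsilon}\zeta,\qquad v_i=v-i(\delta+\epsilon),\qquad T_i=T-iD,$$
$$w=(\delta+\epsilon)T+D,\qquad\kappa=\frac1{\delta T},\qquad\psi(j,i)=\mathbb E\,\Psi(S_j;T_i,v_i).$$
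For large $q$, we have $\kappa<1$ and $\kappa w\le1+\zeta/2$.

Suppose that $i,j\ge0$ and
$$j+(i+1)w<vT. \tag{5}$$
Then $v_{i+1}>0$ and $j<v_{i+1}T_{i+1}$. By Lemma 4, the next point can increase $\Psi(S_j;T_i,v_i)$ only if it is irregular or lies in $C=C(S_j;T_{i+1},v_{i+1}+\delta)$. The increase is at most 1. By Lemma 2(d), (b) and (a),
$$|C|\le\frac{1-v_{i+1}}\delta\big[\Psi(S_j;T_{i+1},v_{i+1})-\Psi(S_j;T_i,v_i)\big].$$
The next point is uniform among at least $T-j\ge(1-v_{i+1})T$ points. The factors $1-v_{i+1}$ cancel, and
$$\psi(j+1,i)\le(1-\kappa)\psi(j,i)+\kappa\,\psi(j,i+1)+\frac{4\ell^3}{\gamma T}. \tag{6}$$

We iterate (6) along a random walk. Let $I_a$ count the successes in the first $a$ of a sequence of independent trials with success probability $\kappa$. Put $b=\zeta vT/(4w)=\Theta(\ell/\ln\ell)$. Stop the walk $(s-a,I_a)$ when $a=s$ or $I_a>\kappa a+b$. Before it stops, (5) holds for $j=s-a-1$ and $i=I_a$, because
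$$j+(i+1)w<s-a+(\kappa a+2b)w\le s+\frac{\zeta a}2+\frac{\zeta vT}2\le vT .$$
At the stopping position, $\psi=0$ if $a=s$, and $\psi\le T$ in any case. Since $\kappa s\le1/\delta=O(b)$, the maximal Bernstein inequality gives
$$\psi(s,0)\le T\exp\Big(-\frac{b^2}{2\kappa s+b}\Big)+\frac{4\ell^3}\gamma\le\frac T{2\ell^5}.$$
Exchanging one point changes $\Psi$ by at most 1, by Lemma 2(c). Azuma's inequality for the exposure martingale now proves (a).

(b) List $\mathcal A$ in random order, fix a set of at most $s$ indices, and expose only the corresponding points. We have $s<(v-\epsilon)(T-D)$. By Lemmas 4 and 2(d), at most $T+2\ell^3$ values of the next point increase $\Psi(\cdot\,;T,v)$. An increase thus has conditional probability at most $2/R$.

Put $b=2n/\ln R$. A union bound over the index set and the positions of the increases bounds the failure probability by $4^n(2/R)^b\le e^{-n/2}$. ■

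### C. Privacy Analysis

A small nonzero defect can still leak the record. The next lemma traces it to a single integer polynomial.

*Lemma 6:* Let $v>0$, $m\ge1$, $3m\le T<q$ and $|S|\le T':=T-2m$. Suppose that $Y(S;T,v)\ne0$, and that $Y(S;T-m,v)$ and $Y(S;T',v)$ have rank at most $k\le m/2$. Then some irreducible $Q$, with $\deg Q\le k$ and $\ln\mathsf M(Q)\le5k\ln q/m$, has at least $v\deg Q$ roots in $S$.

*Proof:* Write $Y=Y(S;T,v)$, and let $Z$ be the set of $\alpha\in S$ for which $a_\alpha$ is nonzero on $Y$. Let $U$ be generated by all length-$T'$ windows of vectors in $Y$. By Lemmas 1(a) and 2(a), $U$ is $(-v)$-fine, of rank $\rho$ with $1\le\rho\le k<T'$. The index of $U\cap\mathbb Z^{T'}$ in $U$ is at most $q^{|Z|}$. Hence $q^{-|Z|}\le\det U\le q^{-v\rho}$, that is,
$$|Z|\ge v\rho. \tag{7}$$

Fix $\alpha\in Z$. By Lemma 1(c), there is $y\in Y$ with $\|y\|<q$ and $a_\alpha(y)\neq0$. By Lemma 2(a), Lemma 3 applies to $z=qy$. Among the primitive divisors of the resulting polynomial, choose $Q_0$ of least degree with $(Q_0z)_j=0$ for all $j<T'$. Reduction modulo $q$ gives
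$$\sum_{\beta\in S}a_\beta(y)Q_0(\beta)\beta^j=0,\qquad 0\le j<T'.$$
Since $|S|\le T'$, we get $Q_0(\alpha)=0$. Let $Q_\alpha$ be an irreducible factor vanishing at $\alpha$, and let $d$ be its degree.

The sequence $z'=(Q_0/Q_\alpha)z$ is not identically zero on $j<T'$, by minimality, and $Q_\alpha z'$ vanishes there. So $z'_j=\sum_\omega b_\omega\omega^j$ for $j<T'+d$, where $\omega$ runs over the complex roots of $Q_\alpha$. The $b_\omega$ are Galois conjugate, hence all nonzero. The first $d$ length-$T'$ windows of $z'$ are combinations of windows of $z$. Therefore the complex span of $U$ contains $(\omega^j)_{j<T'}$ for every such $\omega$.

Any $T'$ or fewer geometric sequences with distinct ratios are independent, and $\rho<T'$. So the distinct polynomials $Q_\alpha$ have total degree at most $\rho$. Their roots modulo $q$ cover $Z$. By (7), one of them has at least $v$ times its degree many roots in $Z$. ■

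*Lemma 7:* For $H\ge1$, at most $d\lceil4H^4\rceil^{d+1}$ irreducible polynomials of degree $d$ have Mahler measure at most $H$.

*Proof:* Let $g=\lceil4H^4\rceil$, and suppose $k\ge2$ of them are congruent modulo $g$. Subtracting rows in the Sylvester matrix shows that each pairwise resultant is a nonzero multiple of $g^d$. Their product thus has discriminant at least $g^{dk(k-1)}$ in absolute value. By (R4), $g^{k-1}\le kdH^{2k}\le kdH^{4(k-1)}$. Hence $4^{k-1}\le kd$, so $k\le d$. ■

*Theorem 1 (Privacy):* Let Assumption 1 hold.

(a) For every $\mathcal A$ and every $s\le(1-\eta)s^*$, all but a fraction $q^{-c}$ of the $s$-subsets of the regular points of $\mathcal A$ are blind.

(b) Under Assumption 2, with probability at least $1-R^{-c}$, every coalition of size at most $(1-\eta)s^*$ is blind.

*Proof:* Put $v=u-\theta$. We first show that $S$ is blind if $Y(S;t,v)=0$. For fixed $r$, the share vectors correspond bijectively to the classes of $K$ in $\mathbb Z^t/\Lambda(S,t)$. For $|\xi|\le1/2$,
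$$|\mathbb Ee^{2\pi i\xi k_1}|^2=(1-4p(1-p)\sin^2\pi\xi)^N\le e^{-16p(1-p)N\xi^2}.$$
Represent each character by a dual vector in $[-1/2,1/2]^t$. By Cauchy–Schwarz and Parseval, the distance $d_{\rm TV}$ from uniform satisfies
$$4d_{\rm TV}^2\le\sum_{y\in\Lambda^*(S,t)\setminus0}e^{-16p(1-p)N\|y\|^2}\le2^{-2q^\theta}.$$
The last step is Lemma 1(d) at level $-v$, with $b=16p(1-p)q^{2\theta}/(\pi\tau^2)\ge2q^\theta$.

Next put $m=\lfloor\theta t\rfloor$, $T^-=t-2m$ and $v^-=u-2\theta$. Our constants give $(1-\eta)s^*\le(1-\zeta)v^-T^-$, so Lemma 5 applies at $(T^-,v^-)$. By Lemma 2(a) and (b),
$$\operatorname{rk}Y(S;T,v)\le\Psi(S;T^-,v^-)/\theta\qquad\text{for all }T\ge T^-.$$
Suppose that $S$ is not blind and $\Psi(S;T^-,v^-)\le\lambda\le\theta m/2$. Lemma 6 then gives an irreducible $Q$ with
$$\deg Q<q,\qquad\ln\mathsf M(Q)=O(\lambda\ell/t),\qquad\#\{\alpha\in S:Q(\alpha)=0\}\ge v\deg Q. \tag{8}$$

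(a) There are at least $n-2\ell^3\ge t$ regular points. By Lemma 5(a), we may take $\lambda=t/\ell^5$ except with probability $e^{-t/(8\ell^{10})}$. Then $\ln\mathsf M(Q)=O(\ell^{-4})$, so $Q=\Phi_\nu$ by (R3). Its degree $d$ exceeds $\ell$, because it has a regular root.

For a fixed $\Phi_\nu$, the number of its roots in $S$ is hypergeometric, with mean at most $ds/t\le(v-\theta)d$. By Hoeffding's inequality, it reaches $vd$ with probability at most $e^{-2\theta^2d}$. At most $2d^2$ cyclotomic polynomials have degree $d$. The total failure probability is at most
$$e^{-t/(8\ell^{10})}+\sum_{d>\ell}2d^2e^{-2\theta^2d}\le q^{-c}.$$

(b) By Lemma 5(b), we may take $\lambda=2n/\ln R$ for all coalitions at once, except with probability $e^{-n/2}$. Then
$$\ln\mathsf M(Q)=O(\ln n/\ln R)=O(\sqrt{\ln R}).$$
Lemma 7 leaves $\exp(O(d\sqrt{\ln R}))$ candidates of degree $d$. Each is primitive, so it has at most $d$ roots in $\mathbb F_q$. The probability that $\mathcal A$ contains at least $vd$ of them is at most $2^d(2/R)^{vd}$. Summing over the candidates and over $d\ge1$ gives failure probability at most $R^{-c}$. ■

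*Remark 1:* No prior on the record is needed. For a blind coalition, the share distributions of any two records are within distance $2^{1-q^\theta}$.

### D. Reconstruction Analysis

*Theorem 2 (Reconstruction):* Let Assumption 1 hold.

(a) For every $\mathcal A$ and every $s$ with $(1+\eta)s^*\le s\le n$, all but a fraction $e^{-ct}$ of the coalitions of size $s$ are informed.

(b) Under Assumption 2, with probability at least $1-e^{-cn}$, every coalition of size at least $(1+\eta)s^*$ is informed.

*Proof:* Hoeffding's lemma gives $\mathbb Ee^{\langle\xi,K-\mathbb EK\rangle}\le e^{N\|\xi\|^2/8}$. For $f\in\mathbb Z^t$ and any $\xi$, Cauchy–Schwarz therefore yields
$$\mathbb P\{\mu(K+f)\ge\mu(K)\}\le\sum_{h\in\mathbb Z^t}\sqrt{\mu(h)\mu(h+f)}\le e^{N\|\xi\|^2/8-\langle\xi,f\rangle/2}.$$
Take $\xi=2f/N$. If Algorithm 1 errs, then $f=K'-K$ satisfies $\alpha f(\alpha)=r-r'\neq0$ on $S$. For every $r$, the error probability is thus at most
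$$\Xi(S)=\sum_{a\in\mathbb F_q^*}\ \sum_{\substack{f\in\mathbb Z^t\\ \alpha f(\alpha)=a\ \forall\alpha\in S}}e^{-\|f\|^2/(2N)}. \tag{9}$$

Put
$$m=\lfloor\theta t\rfloor,\qquad T^+=t+m,\qquad v^+=u+2\theta,\qquad s_1=\lfloor v^+T^+-\theta m/2\rfloor .$$
Our constants give $T^+\le n$, $s_1\le(1-\zeta)v^+T^+$ and $v^+T^+\le\min\{t,(1+\eta/2)s^*\}$. Call a set $S_1$ of size $s_1$ *good* if $\Psi(S_1;T^+,v^+)\le\theta m/4$.

We claim that a good set has $W:=W(S_1;t,u+\theta)=0$. Otherwise $W+xW+\dots+x^mW$ is a $(u+\theta)$-fine sublattice of $\Lambda(S_1,T^+)$ of rank greater than $m$. Its value of $\Delta_{v^+}$ is at most $-\theta m$. By (3),
$$\Psi(S_1;T^+,v^+)\ge s_1-v^+T^++\theta m\ge\theta m/2-1,$$
a contradiction.

Lemma 1(d) now gives $\sum_{f\in\Lambda(S_1,t)}e^{-\|f\|^2/(2N)}\le3/2$. By Poisson summation, no coset has greater Gaussian mass than the lattice. Each inner sum in (9) runs over a coset, so
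$$\Xi(S_1)\le2q\qquad\text{for good }S_1. \tag{10}$$
When further points are added, a term of (9) survives only if they are all roots of $xf(x)-a$. This polynomial is nonzero modulo $q$ and has at most $t$ roots.

(a) Order a random $S$ at random, and let $S_1$ consist of its first $s_1$ points. By Lemma 5(a), $S_1$ is good except with probability $e^{-\Omega(t)}$. At least $\eta\gamma t/2$ further points follow. A term that has survived $j$ points survives the next with probability at most $(t-j)/(n-j)\le1-\gamma$. By (10),
$$\mathbb E\big[\Xi(S)\mathbf 1\{S_1\text{ good}\}\big]\le2q(1-\gamma)^{\eta\gamma t/2}=e^{-\Omega(t)}.$$
Markov's inequality proves (a).

(b) It suffices to treat $s=\lceil(1+\eta)s^*\rceil\le n$, since larger coalitions can discard shares. By Lemma 5(b), all $s_1$-subsets of $\mathcal A$ are good, except with probability $e^{-n/2}$.

List $\mathcal A$ in random order and fix $s$ indices. The corresponding points are a uniform sample from $\mathbb F_q^*$, so each survival probability is now at most $t/(q-1)\le1/R$. Summing over the index sets,
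$$\mathbb E\sum_S\Xi(S)\mathbf 1\{S_1\text{ good}\}\le2^n\cdot2q\,R^{-\eta\gamma t/2}\le e^{-2n}.$$
By Markov's inequality, this sum is at most $e^{-n}$ except with probability $e^{-n}$. ■

*Remark 2:* Since $u\le1-\gamma$, the threshold $s^*$ always lies a constant factor below the nominal value $t+1$. Enlarging the field lowers it.

## V. Examples

Take $N=n$ and $\mathcal A=\{1,\dots,n\}$, as in [1], with $p=1/2$ and $t=\lfloor n/2\rfloor$.

1) *Location of the threshold:* If $n<q<2n$, then $s^*=(1/2+o(1))t$. For large $n$, almost every coalition of $0.51t$ parties determines the record, and almost every coalition of $0.49t$ regular parties is blind. If $q=\Theta(n^2)$, then $s^*=(1/4+o(1))t$.

2) *Some points must be excluded:* Party 1 holds $r+\mathrm{Bin}(tn,1/2)$. Since $tn<q^2$, the first Fourier coefficient of this share has modulus at least $\cos(\pi/q)^{q^2}$, which tends to $e^{-\pi^2/2}$. This party alone distinguishes $r$ from $r+\lfloor q/2\rfloor$ with constant advantage.

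3) *Some regular coalitions must be excluded:* Let $n=q-1$, and suppose $2d\mid q-1$ for a power of two $d$ with $\ell<d<s^*/2$. The $d$ roots of $x^d+1$ are regular, and the average of their shares is $r-k_d+k_{2d}-\cdots$. The noise has standard deviation below $q/\sqrt d=o(q)$, so this coalition is not blind. Theorem 1(a) therefore cannot cover all regular coalitions.

## VI. Discussion

The results are asymptotic and information-theoretic. Algorithm 1 is an exhaustive search, and we do not claim an efficient attack near $s^*$. We also do not determine the width of the transition, or treat bounded $N$ or fields of superpolynomial size. For a deployed system, drawing the coefficients uniformly from $\mathbb F_q$ restores the threshold $t+1$.

## VII. Conclusion

Under Assumption 1, Shamir sharing with binomially distributed coefficients has a sharp threshold at $t\log_q\sqrt N$. For arbitrary points this holds for typical coalitions, with a few points of small order excluded on the privacy side. Under Assumption 2, it holds with high probability for all coalitions.
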